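# A Short Convergence Proof for the Gauss-Type Proximal Point Method for Non-smooth Generalized Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the semi-local convergence theorem of [1] for the Gauss-type proximal point algorithm. The problem is $0\in q(x)+Q(x)$ in Banach spaces, where $Q$ has closed graph and $q$ has a point-based approximation with quadratic error. As in [1], the approximate mapping at a reference point is assumed metrically regular, and the constants and the reference residual satisfy explicit smallness conditions. One telescoping inequality, used twice, yields both the existence of the steps and the convergence of every sequence started sufficiently near the reference point. The convergence is Q-linear and, in fact, Q-quadratic. A one-dimensional example illustrates the result.

## Keywords

Generalized equation, Metric regularity, Point-based approximation, Residual descent, Semi-local convergence.

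## 1. Introduction

Let $X$ and $Y$ be real or complex Banach spaces, let $q:U\subseteq X\to Y$ be a possibly non-differentiable function, and let $Q:X\rightrightarrows Y$ have closed graph. We seek $x\in U$ with

$$0\in q(x)+Q(x). \tag{1}$$

This model, due to Robinson [2], includes equations, systems of inequalities and variational inequalities. Robinson [3] also introduced point-based approximations $A(x,\cdot)$, which replace the linearization of $q$ at $x$. Given such an approximation, put

$$D(x)=\{d\in X:\ x+d\in U,\ \ 0\in A(x,x+d)+Q(x+d)\}.$$

This set is also written $D(\xi_k,x)$ in [1], but its defining formula involves only $A$ and $Q$. The Gauss-type proximal point algorithm selects an element of nearly minimal norm.

**Algorithm 1** (G-PPA; Algorithm 2 of [1])

Step-1: Fix $\eta>1$ and $x_0\in U$, and set $k=0$.

Step-2: Stop if $0\in D(x_k)$.

Step-3: Select any $d_k\in D(x_k)$ with $\|d_k\|\le\eta\, d(0,D(x_k))$.

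Step-4: Set $x_{k+1}=x_k+d_k$, increase $k$ by one, and go to Step-2.

A sequence that stops is continued with zero steps, so that the condition in Step-3 holds for all $k$.

This selection rule appears in the Gauss–Newton method of Burke and Ferris [4]. Rashid, Wang and Li [5] studied a Gauss-type proximal point method for metrically regular mappings. Rashid *et al.* [6] treated a Gauss–Newton-type method for smooth $q$, and Rashid [7] a Newton-type method for non-smooth $q$. Kantorovich-type theorems for related iterations were given by Cibulka *et al.* [8] and by Klatte and Kummer [9]. Cibulka, Fabian and Kruger [10, Section 5] proved the existence of a locally convergent inexact Newton sequence, first establishing uniform regularity and then applying a perturbation theorem.

The result considered here is Theorem 1 of [1], and the proof given there is the only one we know. It uses the equivalence of metric regularity with a Lipschitz-like property of the inverse, a perturbation lemma with its own induction, and the fixed-point theorem of Dontchev and Hager [11], which is applied at the first step and again inside a second induction.

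Our proof invokes none of these results, and no variational principle. It rests on one observation: the iteration that solves a subproblem and the G-PPA itself obey the same two inequalities on the same invariant set. The residual bounds the step, and the step bounds the next residual. Thus localization, convergence and passage to the limit are proved only once, in Lemma 1, and what remains is to check a single step of each iteration.

The ingredients are classical. The correction step in Lemma 2 is that of Lyusternik [12] and Graves [13]. Bounding a step by the decrease of the residual underlies the regularity criteria of Fabian and Preiss [14] and Ioffe [15]; see also [10, Section 1] and Klatte and Kummer [16]. The quadratic estimate between consecutive steps already occurs in [1, (57)]. Our contribution is to arrange these ideas into one short argument.

## 2. Notations and Preliminaries

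We write $\mathbb B_r(x)$ for a closed ball, $\operatorname{gph}$ for the graph of a mapping, and $d(x,C)=\inf_{v\in C}\|x-v\|$, with $d(x,\emptyset)=\infty$. Both definitions below are those of [1].

**Definition 1: Metric regularity.** A mapping $P:X\rightrightarrows Y$ is metrically regular at $(\bar x,\bar y)\in\operatorname{gph}P$ on $\mathbb B_{r_{\bar x}}(\bar x)\times\mathbb B_{r_{\bar y}}(\bar y)$ with constant $t>0$ if

$$d(u,P^{-1}(z))\le t\,d(z,P(u))\qquad\text{for all }u\in\mathbb B_{r_{\bar x}}(\bar x),\ z\in\mathbb B_{r_{\bar y}}(\bar y).$$

**Definition 2: Point-based approximation.** Let $\xi,\nu>0$, and let $q$ be $\nu$-Lipschitz on $V\subseteq U$. A function $A:U\times U\to Y$ is a point-based approximation of $q$ on $V$ with constant $c=\xi+\nu$ if, for all $x,u\in V$,

$$\|q(u)-A(x,u)\|\le\tfrac c2\|x-u\|^2, \tag{2}$$

$$A(x,\cdot)-A(u,\cdot)\ \text{ is } 2\xi\text{-Lipschitz on }V. \tag{3}$$

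By (2), $A(x,x)=q(x)$. Moreover, $A(x,\cdot)$ is continuous on $V$, because each of the three terms in

$$A(x,v)=[A(x,v)-A(u,v)]+[A(u,v)-q(v)]+q(v)$$

is continuous at $v=u$.

Given $\bar x\in X$ and $c,\delta>0$, put

$$B=\mathbb B_{2\delta}(\bar x),\qquad S=\Big\{(u,w)\in X\times Y:\ \|u-\bar x\|+\tfrac2c\|w\|\le2\delta\Big\}.$$

**Lemma 1.** Let $\beta\ge0$ and $\alpha\ge\beta+c/2$. Call $(u',w')$ a *successor* of $(u,w)$ if

$$\alpha\|u'-u\|\le\|w\|\qquad\text{and}\qquad\|w'\|\le\beta\|u'-u\|. \tag{4}$$

(i) If $(u,w)\in S$, then the first inequality in (4) implies $u'\in B$, and the two together imply $(u',w')\in S$.

(ii) Let $g:B\to Y$ be continuous, and let $(u_n,w_n)_{n\ge0}$ be a sequence in $S\cap\operatorname{gph}(g+Q)$ in which each term is followed by a successor. Then $u_n$ converges to some $u^*\in B$ with $0\in g(u^*)+Q(u^*)$, and

$$(\alpha-\beta)\|u_n-u^*\|\le\|w_n\|\qquad\text{for all }n. \tag{5}$$

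**Proof:** The inequalities (4) give

$$(\alpha-\beta)\|u'-u\|\le\|w\|-\|w'\|. \tag{6}$$

Since $\alpha\ge\alpha-\beta\ge c/2$, part (i) follows from (4), (6) and the triangle inequality.

For (ii), summing (6) gives $(\alpha-\beta)\sum_{j\ge n}\|u_{j+1}-u_j\|\le\|w_n\|$. Hence $u_n$ converges to some $u^*\in B$ satisfying (5). By the second inequality in (4), $w_n\to0$. As $\operatorname{gph}Q$ is closed, we may pass to the limit in $w_n-g(u_n)\in Q(u_n)$. ∎

## 3. Convergence Analysis of the G-PPA

Write $F=q+Q$ and $P_x=A(x,\cdot)+Q$, both with empty values outside $U$. Throughout this section $\eta>1$, $\kappa>0$, the graph of $Q$ is closed, and the following hypotheses from [1, Theorem 1] hold.

**(H1)** $A$ is a point-based approximation of $q$ on $\mathbb B_{r_{\bar x}}(\bar x)\subseteq U$ with constant $c=\xi+\nu$.

**(H2)** $P_{\bar x}$ is metrically regular at $(\bar x,\bar y)$ on $\mathbb B_{r_{\bar x}}(\bar x)\times\mathbb B_{r_{\bar y}}(\bar y)$ with constant $\frac{\kappa}{1-\kappa(1+\nu)}$.

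**(H3)** The number $\delta\in(0,1]$ and the other constants satisfy

$$\text{(a) }\ \delta\le\min\Big\{\frac{r_{\bar x}}2,\frac{r_{\bar y}}{7c}\Big\},\qquad\text{(b) }\ \kappa c(\eta+5)+\kappa(1+\nu+3\xi)\le1,\qquad\text{(c) }\ \|\bar y\|<\frac{c\delta^2}2.$$

The further conditions that [1] imposes through an auxiliary radius $\bar r$ are not needed. Set

$$m=\frac{1-\kappa(1+\nu+3\xi)}{\kappa},\qquad\theta=\frac{\eta c}{2m}.$$

The constant in (H2) is then $1/(m+3\xi)$. Condition (b) reads $m\ge(\eta+5)c$, so $\theta\le\frac{\eta}{2(\eta+5)}<\frac12$. By (a), $B\subseteq\mathbb B_{r_{\bar x}}(\bar x)$.

The first application of Lemma 1 solves the subproblems.

**Lemma 2.** If $x\in B$ and $(u_0,w_0)\in S\cap\operatorname{gph}P_x$, then there is $u^*\in B$ with $0\in P_x(u^*)$ and $\|u^*-u_0\|\le\|w_0\|/m$.

**Proof:** Let $N=A(\bar x,\cdot)-A(x,\cdot)$, so that $P_{\bar x}=P_x+N$. By (2) and (3), $\|N(\bar x)\|\le2c\delta^2$ and $N$ is $2\xi$-Lipschitz on $B$. Thus, for $u\in B$,

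$$\|N(u)-\bar y\|\le4\xi\delta+2c\delta^2+\tfrac12c\delta^2\le7c\delta\le r_{\bar y}.$$

Take any $(u,w)\in S\cap\operatorname{gph}P_x$. Since $w+N(u)\in P_{\bar x}(u)$, (H2) gives $d\big(u,P_{\bar x}^{-1}(N(u))\big)\le\|w\|/(m+3\xi)$. As $\xi>0$, there is a point $u'$ (equal to $u$ if $w=0$) with

$$N(u)\in P_{\bar x}(u'),\qquad(m+2\xi)\|u'-u\|\le\|w\|.$$

We use Lemma 1 with $\alpha=m+2\xi$ and $\beta=2\xi$. By part (i), $u'\in B$, and therefore

$$w':=N(u)-N(u')\in P_x(u'),\qquad\|w'\|\le2\xi\|u'-u\|.$$

So every point of $S\cap\operatorname{gph}P_x$ has a successor in that set. Iterate from $(u_0,w_0)$ and apply Lemma 1(ii) with $g=A(x,\cdot)$. ∎

The second application gives the main theorem.

**Theorem 1.** Assume (H1)–(H3), and let $x_0$ satisfy

$$\|x_0-\bar x\|\le\delta,\qquad d(0,F(x_0))<\tfrac12c\delta^2. \tag{7}$$

Then every step of Algorithm 1 can be carried out, whatever choices were made before it. Every resulting sequence stays in $\mathbb B_{2\delta}(\bar x)$ and converges to a solution $x^*$ of (1). With $e_k=\|x_k-x^*\|$, we have for all $k\ge0$

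$$\|x_{k+1}-x_k\|\le\theta^{k+1}\delta,\qquad e_{k+1}\le\frac{\eta}{\eta+10}\,e_k,\qquad e_{k+1}\le4e_k^2. \tag{8}$$

In particular, if

$$\lim_{x\to\bar x}d\big(\bar y,A(x,x)+Q(x)\big)=0, \tag{9}$$

then there is $\hat\delta>0$ such that these conclusions hold for every $x_0\in\mathbb B_{\hat\delta}(\bar x)$.

**Proof:** *One step.* Let $(x_k,y_k)\in S\cap\operatorname{gph}F$. Since $F(x_k)=P_{x_k}(x_k)$, Lemma 2 gives $D(x_k)\ne\emptyset$ and $d(0,D(x_k))\le\|y_k\|/m$.

If $0\notin D(x_k)$, then $y_k\neq0$, so $x_k$ is interior to $B$. Continuity of $A(x_k,\cdot)$ and closedness of $\operatorname{gph}Q$ then give $d(0,D(x_k))>0$. Since $\eta>1$, a choice in Step-3 exists.

Every permitted step, including the zero step after stopping, satisfies

$$\|d_k\|\le\frac\eta m\|y_k\|\le\frac1c\|y_k\|\le\delta\le1. \tag{10}$$

We use Lemma 1 with $\alpha=c$ and $\beta=c/2$. By part (i), $x_{k+1}\in B$. Since $-A(x_k,x_{k+1})\in Q(x_{k+1})$, inequality (2) gives

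$$y_{k+1}:=q(x_{k+1})-A(x_k,x_{k+1})\in F(x_{k+1}),\qquad\|y_{k+1}\|\le\tfrac c2\|d_k\|^2\le\tfrac c2\|d_k\|. \tag{11}$$

Thus $(x_{k+1},y_{k+1})$ is a successor of $(x_k,y_k)$ and lies in $S\cap\operatorname{gph}F$.

*Convergence.* By (7), there is $y_0\in F(x_0)$ with $\|y_0\|<c\delta^2/2$, and then $(x_0,y_0)\in S$. Hence the preceding step applies for every $k$. Lemma 1(ii) with $g=q$ shows that $x_k$ converges to a solution $x^*$ of (1).

*Rates.* By (10) and (11), $\|d_0\|\le\theta\delta^2$ and $\|d_{k+1}\|\le\theta\|d_k\|^2\le\theta\|d_k\|$, which gives the first estimate in (8). By (5) and (11),

$$e_{k+1}\le\tfrac2c\|y_{k+1}\|\le\|d_k\|^2\le\theta(e_k+e_{k+1}).$$

Therefore $e_{k+1}\le\frac{\theta}{1-\theta}e_k\le\frac{\eta}{\eta+10}e_k$, and consequently $e_{k+1}\le\|d_k\|^2\le(2e_k)^2$.

Finally, $d(0,F(x_0))\le\|\bar y\|+d(\bar y,F(x_0))$. So (9) and (c) imply (7) for all $x_0$ near $\bar x$. ∎

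The last assertion of Theorem 1 contains Theorem 1 of [1]. Our $\theta$ is the number $\eta zc$ of that paper, so the estimates (37) and (38) in its proof are also retained.

Starting Lemma 2 from $\bar x$ removes the need for (9) and gives an explicit radius.

**Corollary 1.** Assume (H1)–(H3), and let $\|x_0-\bar x\|\le\delta/(5\eta)$. Then the first step of Algorithm 1 can be carried out, and every resulting $x_1$ satisfies (7). Hence the conclusions of Theorem 1 hold for the sequence $(x_{k+1})_{k\ge0}$.

**Proof:** The vector $w_0=\bar y+A(x_0,\bar x)-q(\bar x)$ belongs to $P_{x_0}(\bar x)$. By (2) and (c), $\|w_0\|\le\frac{26}{25}\cdot\frac{c\delta^2}2$, so $(\bar x,w_0)\in S$. Lemma 2 gives

$$\eta\,d(0,D(x_0))\le\eta\|x_0-\bar x\|+\frac\eta m\|w_0\|\le\frac\delta5+\frac{26}{25}\theta\delta^2<\frac{18}{25}\delta.$$

Since $x_0$ is interior to $B$, a permitted step exists as in the proof of Theorem 1. Any such step has $\|d_0\|<\frac{18}{25}\delta$, so $\|x_1-\bar x\|<\delta$. As in (11), $d(0,F(x_1))\le\frac c2\|d_0\|^2<\frac12c\delta^2$. ∎

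## 4. Numerical Test

In the following example, different choices in Step-3 lead to different solutions.

**Example 1:** Let $X=Y=U=\mathbb R$, $\eta=2$, $x_0=\bar x=0$, $\bar y=\frac12$, and

$$q(x)=|x|+x^2,\qquad Q(x)=\{49x-\tfrac12,\ 49x+\tfrac12\},\qquad A(x,u)=|u|+2xu-x^2.$$

**Solution:** Since $q(u)-A(x,u)=(u-x)^2$, (H1) holds with $r_{\bar x}=1$, $\nu=3$, $\xi=2$ and $c=5$. Both branches $|u|+49u\pm\frac12$ of $P_0$ are bijections of $\mathbb R$ with $\frac1{48}$-Lipschitz inverses, so (H2) holds with $\kappa=\frac1{52}$ and $r_{\bar y}=20$. Conditions (H3), (7) and (9) hold with $\delta=\frac12$. Here $m=42$ and $\theta=\frac5{42}$.

We have $D(0)=\{\frac1{100},-\frac1{96}\}$, and Step-3 permits both elements. Since $|d_{k+1}|\le\theta|d_k|^2$, all later steps together have length less than $2\cdot10^{-5}$, so each sequence stays on the branch first chosen. The two sequences are

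$$x_{k+1}=\frac{x_k^2+\frac12}{50+2x_k}\ \to\ -25+\sqrt{625.5},\qquad x_{k+1}=\frac{x_k^2-\frac12}{48+2x_k}\ \to\ -24+\sqrt{575.5}.$$

Their errors satisfy $e_{k+1}=e_k^2/(50+2x_k)$ and $e_{k+1}=e_k^2/(48+2x_k)$ respectively, in agreement with (8).

**Table 1:** The errors $e_k$, rounded to three significant digits

| $k$ | $d_0=1/100$ | $d_0=-1/96$ |
|---|---|---|
| 0 | $1.00\cdot10^{-2}$ | $1.04\cdot10^{-2}$ |
| 1 | $2.00\cdot10^{-6}$ | $2.26\cdot10^{-6}$ |
| 2 | $7.99\cdot10^{-14}$ | $1.07\cdot10^{-13}$ |

## 5. Concluding Remarks

The semi-local convergence theorem of [1] follows from inequality (6), used with $(\alpha,\beta)=(m+2\xi,2\xi)$ for the subproblems and with $(\alpha,\beta)=(c,c/2)$ for the G-PPA. Only the pair $(x_k,y_k)\in\operatorname{gph}F$ passes from one step to the next. The proof therefore also allows $A$ to vary with $k$, for instance through a parameter $\xi_k$, provided each approximation satisfies (H1) and (H2) with the same constants.

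The quadratic bound (2) is a hypothesis both here and in [1]. It excludes the classical proximal model $A(x,u)=q(u)+\lambda(u-x)$ with $\lambda>0$, about which we make no claim.
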